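# SLIDING OR CYCLING: LONG-RUN OPTIMAL CONTROL OF A HEAT EQUATION WITH IMPLICIT SWITCHING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study long-run quadratic tracking of a time-independent target for a heat equation with two interior actuators. A threshold on the total heat content decides which actuator is on, and the best steady state may slide on this threshold and mix both. We show that such a state can be optimal only if the Lagrange multiplier of the threshold lies in an explicit bounded interval. Outside the interval it is beaten by arbitrarily close periodic motions with two transversal switches per period. In the interior of the interval it is locally optimal among periodic motions, provided that its net heating power is nonzero and a frequency condition holds. We deduce that the steady turnpike property fails for small control weights $\gamma$, if the target is attainable with positive net power from each actuator and the threshold is close to, but different from, its heat content. For mirror-symmetric actuators and a target generated by uniform heating, we locate the global transition from steady to nonsteady optimal operation to leading order as $\gamma\to0$.

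## 1. Introduction

A thermostat can hold a temperature in two ways. It can keep its sensor on the threshold by switching very fast, or it can run through a cycle of finite period. Hante and Kuchler [8] study optimal control of parabolic equations in which a threshold rule of this kind selects the active control region, see also [9]. In [8] they assume finitely many transversal switches, derive optimality conditions for a penalized reformulation, and observe that the computed states are very sensitive to the threshold. We ask the following question about their model problem. *If the target does not depend on time, for which thresholds is it best in the long run to keep the temperature steady?*

For ODEs, the comparison of steady and periodic operation is classical, cf. Gilbert [7]. Fast switching produces relaxed steady states, cf. Bailey and Horn [1], and small oscillations are examined by the frequency test of Bittanti et al. [5]. Kelley's condition [10] describes the high-frequency limit of the second variation on a singular arc. Dynamics that change across an interface are treated by Barles et al. [2], [3], with a maximum principle for trajectories that have a locally finite number of arcs.

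For stabilizable and detectable linear-quadratic parabolic problems without switching, a steady target yields a steady turnpike, cf. Porretta and Zuazua [12]. Trélat et al. [14] obtain periodic turnpikes from periodic targets. If the actuator may be chosen freely, mixing leads to a convex control cost of the type used by Clason et al. [6].

The implicit rule creates a different effect. A cycle of small period $P$ around a sliding state produces a temperature ripple whose cost is of order $P^2$. During the cycle, the sensor can leave the threshold by an amount of order $P^2$, at a control cost of the same order. This yields a gain proportional to the multiplier $\mu$ of the threshold. A first-order multiplier therefore competes with second-order terms, and optimality requires

$$-\theta_2\|\bar u_2-\bar u_1\|\sqrt{\frac{\gamma}{\theta_1|\Omega_1|}}\;\le\;\mu\;\le\;\theta_1\|\bar u_2-\bar u_1\|\sqrt{\frac{\gamma}{\theta_2|\Omega_2|}} .$$

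Here $\theta_j$ and $\bar u_j$ are the time fraction and the control of the actuator $\Omega_j$. We are not aware of an earlier optimality condition of this kind, even for ODEs. We prove that its constants are exact, under nonzero net power and a frequency condition. In a symmetric setting with small $\gamma$, it also gives the global threshold to leading order. That proof uses a storage function in the sense of Willems [15], a standard route to turnpike estimates, cf. [13].

Section 2 states the problem. Section 3 relates long horizons to steady and periodic operation and rewrites the cost. Section 4 proves the multiplier bound and its converse. Section 5 treats small control weights, including the test geometry of [8]. Section 6 lists what remains open.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain. Let $\Omega_1,\Omega_2$ be nonempty Lipschitz domains whose closures are disjoint and contained in $\Omega$, and set $\omega=\Omega_1\cup\Omega_2$. Functions on subsets of $\Omega$ are extended by zero. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. Let $A=-\Delta$ with domain $D(A)=H^2(\Omega)\cap H_0^1(\Omega)$, and let $Sy=\int_\Omega y\,dx$.

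Given $\gamma>0$, $\delta\in\mathbb R$ and a time-independent $y_{dis}\in L^2(\Omega)$, we consider the problem of [8, Example 1]:

$$
\begin{aligned}
&\min\int_0^T\ell\,dt,\qquad \ell=\tfrac12\|y-y_{dis}\|^2+\tfrac\gamma2\|u\|^2,\\
&y'+Ay=u,\qquad u(t)\in L^2(\Omega_{d(t)}),\qquad y(0)=y_0,\\
&d(t)=1\ \text{ if } Sy(t)<\delta,\qquad d(t)=2\ \text{ if } Sy(t)>\delta .
\end{aligned}\tag{1}
$$

Throughout, $y_0\in H_0^1(\Omega)$ and $Sy_0\ne\delta$.

**Definition 1.** A *process* is a solution $(y,u,d)$ of the state equation and the switching rule, with $d$ measurable and $u,y',Ay$ locally square integrable. On the threshold, either mode is allowed. A process is *regular* if the zeros of $Sy-\delta$ are locally finite and, at each zero, the one-sided derivatives exist and have the same strict sign.

Regular processes satisfy the transversality and finiteness assumptions of [8]. All our lower bounds hold for arbitrary processes, and all processes that we construct are regular. Let $V_T$ be the infimum in (1) over regular processes. For periodic functions, $\langle f\rangle$ is the mean over a period and $\|f\|_*=\langle\|f\|^2\rangle^{1/2}$. No initial condition is imposed on periodic processes.

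We use the following notation for $j=1,2$.

- $a_j=|\Omega_j|$ and $e_j=\chi_{\Omega_j}/a_j$.
- $b_j\in C_c^\infty(\Omega_j)$ is nonnegative with $Sb_j=1$.
- $\zeta_1,\zeta_2\in C_c^\infty(\Omega)$ have disjoint supports, and $\zeta_j=1$ on $\Omega_j$.
- $I_j(t)$ is the indicator of $\{d(t)=j\}$. A subscript $d$ means $d(t)$.

Put $\xi=Sy-\delta$ and $\xi^\pm=\max(\pm\xi,0)$. Since $\xi'=0$ a.e. on $\{\xi=0\}$, all constants or vectors $c_1,c_2$ satisfy

$$c_d\,\xi=c_2\xi^+-c_1\xi^-,\qquad (c_d\,\xi)'=c_d\,\xi' .\tag{2}$$

**Example 1.** The computations in [8] use $\Omega=(0,1)$, $\Omega_1=(\frac16,\frac26)$, $\Omega_2=(\frac46,\frac56)$, $\delta=0.1$ and a reference control of height $7.5$. We return to these data in Example 2.

## 3. Reformulations

### 3.1. Steady and periodic operation

We first record that the heat flux through $\partial\Omega$ hardly sees fast switching.

**Lemma 1.** *Let $z'+Az=f$ on $(0,T)$ with $f\in L^2(0,T;L^2(\omega))$. Then $F=SAz$ is smooth for $t>0$, and for every $k\ge0$*

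$$|F^{(k)}(t)|^2\le C_k\int_{t-1}^t\|z\|^2\,ds,\qquad 1\le t\le T.\tag{3}$$

*In particular, if $\tau\in\mathbb R$ and $(i\tau+A)Z\in L^2(\omega)$, then*

$$|SAZ|\le C_k(1+|\tau|)^{-k}\|Z\|.\tag{4}$$

*Proof.* We have $F=-\int_{\partial\Omega}\partial_nz$. Near $\partial\Omega$, the function $z$ solves the homogeneous heat equation with zero boundary values. Thus (3) is the local regularity estimate up to the boundary, cf. [11, Chapters III and IV]. Apply it to $e^{i\tau t}Z$ to get (4). □

**Definition 2.** A *steady state* consists of $\bar y\in D(A)$, controls $\bar u_j\in L^2(\Omega_j)$ and fractions $\theta_j\ge0$ with $\theta_1+\theta_2=1$, such that

$$A\bar y=\theta_1\bar u_1+\theta_2\bar u_2,\qquad \theta_1(S\bar y-\delta)\le0\le\theta_2(S\bar y-\delta),\qquad \theta_1\theta_2\,S(\bar u_2-\bar u_1)=0.\tag{5}$$

It is *sliding* if $\theta_1\theta_2>0$. Its cost is

$$\bar J=\tfrac12\|\bar y-y_{dis}\|^2+\tfrac\gamma2\sum_j\theta_j\|\bar u_j\|^2 .$$

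We denote by $J_{st}$ the infimum of $\bar J$ over all steady states.

The next lemma shows that this definition covers every way of keeping the temperature nearly constant.

**Lemma 2.** *Let $T_k\to\infty$, and let $y_k$ be processes starting at $y_0$ with $\int_0^{T_k}\|y_k-\bar y\|^2dt=o(T_k)$ for some $\bar y\in L^2(\Omega)$. Then $\liminf T_k^{-1}\int_0^{T_k}\ell\,dt\ge J_{st}$.*

*Proof.* We may assume that the mean costs converge to a finite limit. Along a subsequence, the time means of $I_j$ converge to some $\theta_j$, and those of $I_ju_k$ converge weakly to some $f_j$. By the Cauchy–Schwarz inequality,

$$\|f_j\|^2\le\theta_j\liminf T_k^{-1}\int_0^{T_k} I_j\|u_k\|^2dt.$$

Set $\bar u_j=f_j/\theta_j$, or $\bar u_j=0$ if $\theta_j=0$. It remains to verify (5).

The energy estimate gives $\sup\|y_k\|^2+\int_0^{T_k}\|Ay_k\|^2dt=O(T_k)$. Averaging the state equation therefore yields $A\bar y=f_1+f_2$. The sign conditions follow from Chebyshev's inequality. Finally, average $(\xi_k^+)'=I_2(Su_k-SAy_k)$ and apply (3) to $y_k-\bar y$. This gives $Sf_2=\theta_2SA\bar y$, and hence also $Sf_1=\theta_1SA\bar y$. □

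Regular cycles can be approached from every initial state. The proof uses Doeblin's contraction argument for a diffusion that is restarted after reaching the boundary, cf. [4] for such processes.

**Lemma 3.** *If a regular periodic process with at least one switch has mean cost $J_p$, then $V_T\le TJ_p+C$ with $C$ independent of $T$.*

*Proof.* Shift the periodic state $y^p$ in time so that $Sy^p(0)-\delta$ and $Sy_0-\delta$ have the same strict sign. Let $t_0=0$, and let $t_1<t_2<\dots$ be the switching times. We construct $y=y^p+h$ with $h(0)=y_0-y^p(0)$. On $[t_i,t_{i+1}]$ put

$$\tilde h(t)=e^{-(t-t_i)A}h(t_i),\qquad h=\tilde h-\eta\,b_d .$$

For $i\ge1$ take $\eta=S\tilde h$. For $i=0$ take $\eta=\varphi S\tilde h$, where $\varphi$ increases smoothly from $\varphi(0)=0$ to $1$ on a short initial interval. There $Sy$ is a convex combination of $S(y^p+\tilde h)$ and $Sy^p$, so it stays on the correct side of $\delta$. Afterwards $Sy=Sy^p$. Thus $y$ is a regular process, with control correction $-\eta'b_d-\eta Ab_d$.

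Let $i\ge1$, $\tau=t_{i+1}-t_i$ and $k=1-e^{-\tau A}1$. Comparison with the Gaussian kernel gives $k_0:=\inf k>0$. Since $Sh(t_i)=0$,

$$h(t_{i+1})=e^{-\tau A}h(t_i)+(h(t_i),k-k_0)\,b_d .$$

Consequently,

$$\|h(t_{i+1})\|_{L^1}\le(|h(t_i)|,1-k)+(|h(t_i)|,k-k_0)=(1-k_0)\|h(t_i)\|_{L^1}.$$

Only finitely many values of $\tau$ occur, and smoothing gives $\|h(t_{i+1})\|_{H_0^1}\le C\|h(t_i)\|_{L^1}$. Hence the $L^2$ norms of the state and control corrections on $(t_i,t_{i+1})$ decay geometrically. The additional cost is bounded. □

We say that (1) has a *steady turnpike* if there are regular processes as in Lemma 2 with costs $V_{T_k}+o(T_k)$. This is a very weak form of the turnpike property. Lemmas 2 and 3 give the following.

**Corollary 1.** *If a regular periodic process with at least one switch satisfies $\langle\ell\rangle<J_{st}$, then $\limsup_{T\to\infty} V_T/T<J_{st}$, and (1) has no steady turnpike.*

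### 3.2. The cost relative to a sliding state

For a sliding steady state we set

$$g=\bar u_2-\bar u_1,\qquad q=S\bar u_1=S\bar u_2,\qquad \sigma_1=-\theta_2,\qquad \sigma_2=\theta_1 .$$

The number $q$ is its net heating power.

**Definition 3.** A sliding steady state is *critical* if there are $p\in D(A)$ and $\mu,\nu\in\mathbb R$ such that

$$Ap=\bar y-y_{dis}+\mu,\qquad \gamma\bar u_j+p+\nu\sigma_j=0\ \text{ in }\Omega_j,\qquad \tfrac\gamma2\big(\|\bar u_2\|^2-\|\bar u_1\|^2\big)+(p,g)=0.\tag{6}$$

These are the Lagrange conditions for $\bar J$, with multiplier $\mu$ for $S\bar y=\delta$ and multiplier $\nu\theta_1\theta_2$ for $Sg=0$. The gradients of these two constraints with respect to $(\bar u_1,\bar u_2)$ are $(\theta_1A^{-1}1,\theta_2A^{-1}1)$ and $(-1,1)$. They are independent because $A^{-1}1>0$. Hence every sliding state that is locally optimal among steady states is critical. The last two conditions in (6) give

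$$\nu q=\tfrac\gamma2\big(\|\bar u_1\|^2-\|\bar u_2\|^2\big).\tag{7}$$

For any process put

$$z=y-\bar y,\qquad v=u-\bar u_d,\qquad \sigma=\sigma_d=I_2-\theta_2,\qquad F=SAz .$$

Then

$$z'+Az=\sigma g+v,\qquad \xi=Sz,\qquad \xi'=Sv-F.\tag{8}$$

**Lemma 4.** *At a critical sliding state, every process satisfies*

$$\ell-\bar J=Q-\mu\xi-\nu\sigma F-\frac d{dt}\big[(p,z)+\nu\sigma\xi\big],\qquad Q:=\tfrac12\|z\|^2+\tfrac\gamma2\|v\|^2.\tag{9}$$

*Proof.* Expanding the squares and using the first two conditions in (6), we obtain

$$\ell-\bar J=Q-\mu\xi+(p,Az-v)-\nu\sigma Sv+\tfrac\gamma2\sigma\big(\|\bar u_2\|^2-\|\bar u_1\|^2\big).$$

Insert $Az-v=\sigma g-z'$ and $Sv=\xi'+F$. Then use the last condition in (6) together with (2). □

## 4. A bound on the multiplier

We fix a critical sliding state and define

$$\mu_-=\theta_2\|g\|\sqrt{\frac\gamma{\theta_1a_1}},\qquad \mu_+=\theta_1\|g\|\sqrt{\frac\gamma{\theta_2a_2}}.\tag{10}$$

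### 4.1. Necessity

**Theorem 1.** *For all small $P>0$ there are regular $P$-periodic processes with two switches per period such that $\sup_t\|y-\bar y\|=O(P)$ and $\langle\ell\rangle=\bar J+O(P^2)$. If $\mu\notin[-\mu_-,\mu_+]$, they can be chosen so that*

$$\langle\ell\rangle\le\bar J-cP^2$$

*with $c>0$ independent of $P$.*

*Proof.* We prescribe mode 2 on $(0,\theta_2P)$ and mode 1 on $(\theta_2P,P)$. The mean-zero primitive $X$ of $\sigma$ is a triangular wave with

$$X(\theta_2P)-X(0)=\theta_1\theta_2P,\qquad \langle X^2\rangle=\tfrac1{12}(\theta_1\theta_2P)^2 .$$

Choose a smooth 1-periodic function $\varphi$ with simple zeros that is positive on $(0,\theta_2)$ and negative on $(\theta_2,1)$. Our target sensor signal is $\xi_P(t)=P^2\varphi(t/P)$.

Let $z^0,z^1,z^2$ be the periodic solutions of $z'+Az=f^i$ for

$$f^0=\sigma g+\xi_P'e_d=(Xg+\xi_Pe_d)',\qquad f^1=e_d,\qquad f^2=\sigma e_d .$$

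We write $O(P^\infty)$ for a term that is $O(P^k)$ for every $k$. Applying (4) to the nonzero Fourier modes gives $SAz^i=\langle Sf^i\rangle+O(P^\infty)$ uniformly in time. Moreover, $(Sz^i)'=Sf^i-SAz^i$ and $\langle z^i\rangle=A^{-1}\langle f^i\rangle$. Up to errors $O(P^\infty)$ in $W^{1,\infty}$, we therefore have

$$Sz^0=\xi_P-\langle\xi_P\rangle,\qquad Sz^1=k_1,\qquad Sz^2=k_2+X .$$

Here $k_1=SA^{-1}(\theta_1e_1+\theta_2e_2)>0$ and $k_2$ do not depend on $P$. Put

$$z=z^0+\big(\langle\xi_P\rangle/k_1+\alpha_1\big)z^1+\alpha_2z^2 .$$

The conditions $Sz(0)=Sz(\theta_2P)=0$ form a linear system for $(\alpha_1,\alpha_2)$. It has bounded entries, determinant $k_1\theta_1\theta_2P+O(P^\infty)$ and right-hand side $O(P^\infty)$. Hence $\alpha_1,\alpha_2=O(P^\infty)$.

It follows that $Sz-\xi_P$ vanishes at the switching times and is $O(P^\infty)$ in $W^{1,\infty}$. Thus the piecewise smooth function $Sz$ has the prescribed signs and crosses zero transversally. So $y=\bar y+z$ is a regular process, with $v=(\xi_P'+O(P^2))e_d$.

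The operators $i\tau(i\tau+A)^{-1}$ are contractions and converge strongly to the identity as $|\tau|\to\infty$. Therefore $\|z-Xg\|_*=o(P)$. Since $\|z'\|_*$ is bounded, also $\sup\|z\|=O(P)$. Finally, $\langle\sigma\rangle=0$ gives $\langle\sigma F\rangle=O(P^\infty)$. Averaging (9), we find

$$\frac{\langle\ell\rangle-\bar J}{P^2}\longrightarrow\frac{\theta_1^2\theta_2^2\|g\|^2}{24}+\int_0^{\theta_2}\frac{\gamma\varphi'^2}{2a_2}\,ds+\int_{\theta_2}^1\frac{\gamma\varphi'^2}{2a_1}\,ds-\mu\int_0^1\varphi\,ds .\tag{11}$$

This proves the first claim.

If $\mu>\mu_+$, let $\varphi$ approximate in $H^1$ the function that equals $\frac{\mu a_2}{2\gamma}s(\theta_2-s)$ on $(0,\theta_2)$ and zero on $(\theta_2,1)$. The right-hand side of (11) then approaches

$$\frac{a_2\theta_2^3}{24\gamma}\,(\mu_+^2-\mu^2)<0 .$$

If $\mu<-\mu_-$, the corresponding negative parabola on $(\theta_2,1)$ gives $\frac{a_1\theta_1^3}{24\gamma}(\mu_-^2-\mu^2)<0$. □

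### 4.2. Sufficiency

For a converse we must also exclude improvements within the threshold. We do so by the strict frequency test, cf. [5]. Consider $\tau\in\mathbb R$ and complex $\Theta$, $Z\in D(A)$, $V_j\in L^2(\Omega_j)$ with

$$(i\tau+A)Z=\Theta g+\theta_1V_1+\theta_2V_2,\tag{12}$$

and set $N=\frac12\|Z\|^2+\frac\gamma2\sum_j\theta_j\|V_j\|^2$.

**Assumption 1.** We have $q\neq0$. There is $\beta<1$ such that $\nu\operatorname{Re}(\Theta\,\overline{SAZ})\le\beta N$ for all $\tau$ and all solutions of (12) with $SZ=0$ and $SV_1=SV_2$.

By (7), the assumption holds whenever $q\ne0$ and $\|\bar u_1\|=\|\bar u_2\|$. It does not involve $\mu$.

**Theorem 2.** *Let Assumption 1 hold and let $-\mu_-<\mu<\mu_+$. Then there are $\varepsilon,c>0$ such that every periodic process, of any period, with $\sup_t\|y-\bar y\|\le\varepsilon$ satisfies*

$$\langle\ell\rangle\ge\bar J+c\,\langle Q\rangle .$$

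*Proof.* Choose $\psi\in C_c^\infty(\Omega)$ with $(g,\psi)=1$ and $\|\psi\|\|g\|$ close to $1$. After increasing $\beta$ within $(0,1)$, we have

$$-\beta\mu_-\le\mu\|\psi\|\|g\|\le\beta\mu_+ .$$

*Step 1: removing the constraints from the frequency test.* Testing (12) with $\psi$ gives $|\Theta|\le C(1+|\tau|)N^{1/2}$. By (4),

$$|\Theta|\,|SAZ|\le C(1+|\tau|)^{-2}N.\tag{13}$$

We claim that, after another increase of $\beta<1$, all solutions of (12) satisfy

$$\nu\operatorname{Re}(\Theta\,\overline{SAZ})\le\beta N+C\big(|SZ|^2+|SV_2-SV_1|^2\big).\tag{14}$$

For large $|\tau|$ this follows from (13). For bounded $\tau$ we restore the two constraints while preserving (12). First subtract $(SZ)b_2$ from $Z$ and $(SZ)(i\tau+A)b_2/\theta_2$ from $V_2$. Then add a multiple of $(1,\bar u_1/\theta_1,-\bar u_2/\theta_2)$ to $(\Theta,V_1,V_2)$ to achieve $SV_1=SV_2$, which is possible since $q\ne0$. The corrections are bounded by $C(|SZ|+|SV_2-SV_1|)$. Assumption 1 and Young's inequality now give (14).

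We next fix a large $\Lambda$ and let $L=\Lambda(\partial_t+\Lambda)^{-1}$. This is convolution with a probability density, and

$$L(f')=\Lambda(f-Lf),\qquad \|f\|_*^2=\|Lf\|_*^2+\|f-Lf\|_*^2.\tag{15}$$

Put $E^2=\langle Q\rangle$. Below, $o(\cdot)$ refers to $\varepsilon\to0$ at fixed $\Lambda$, uniformly in the process and its period. By (3) and (8),

$$\|F\|_*+\|F'\|_*+\|\xi'\|_*\le CE,\qquad \sup|F|\le C\varepsilon .$$

*Step 2: the term with $\mu$.* Let $X=(z-Lz,\psi)$. Then $\sup|X|\le C\varepsilon$ and

$$X'=\sigma+r,\qquad r=(v,\psi)-(z,A\psi)-\Lambda X,\qquad \|r\|_*\le C_\Lambda E .$$

Averaging $(X\xi^+)'$ and $(X\xi^-)'$ gives the key identities

$$\theta_1\langle\xi^+\rangle=-\langle I_2X\xi'\rangle-\langle r\xi^+\rangle,\qquad \theta_2\langle\xi^-\rangle=-\langle I_1X\xi'\rangle+\langle r\xi^-\rangle.\tag{16}$$

Their right-hand sides are quadratic, so $\langle|\xi|\rangle\le C_\Lambda E^2$. Since $\sup|\xi|\le C\varepsilon$, we obtain

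$$\|\xi\|_*=o(E).\tag{17}$$

In particular, the terms with $r$ in (16) are $o(E^2)$.

Averaging $(X^3)'$ gives $\langle\sigma X^2\rangle=-\langle rX^2\rangle=o(E^2)$. Hence $\langle I_jX^2\rangle=\theta_j\|X\|_*^2+o(E^2)$. The Cauchy–Schwarz inequality in (16) yields

$$\langle\xi^+\rangle\le\frac{\sqrt{\theta_2}}{\theta_1}\|\psi\|\,\|z-Lz\|_*\,\|I_2\xi'\|_*+o(E^2),$$

and the same bound for $\langle\xi^-\rangle$ with the indices exchanged. By (10) and the choice of $\psi$,

$$\mu\langle\xi\rangle\le\beta\Big(\tfrac12\|z-Lz\|_*^2+\tfrac\gamma2\|\xi'e_d\|_*^2\Big)+o(E^2).\tag{18}$$

*Step 3: the remaining part of the control.* Set $w=v-\xi'e_d$, so that $Sw=F$. By (2) and (17),

$$\langle(w,\xi'e_d)\rangle=\langle F\xi'/a_d\rangle=-\langle F'\xi/a_d\rangle=o(E^2).$$

Consequently,

$$\|v\|_*^2=\|w\|_*^2+\|\xi'e_d\|_*^2+o(E^2).\tag{19}$$

Let $\zeta=\sigma_1\zeta_1+\sigma_2\zeta_2$ and $W=(z,\zeta)-\sigma\xi$. By (2) and (8),

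$$q\sigma=W'+\varrho,\qquad \varrho=(z,A\zeta)-\sigma F,\qquad \sup|W|+\sup|\varrho|\le C\varepsilon .$$

Using (15) and $q\sigma F=(WF)'-WF'+\varrho F$, we conclude that

$$\sup|L\sigma|=o(1),\qquad \|L(\sigma F)\|_*=o(E).\tag{20}$$

Define $V_j=L(I_jv)/\theta_j$. By (2), (15) and (17), $\theta_jV_j=L(I_jw)+o(E)$ in the norm $\|\cdot\|_*$. The Cauchy–Schwarz inequality gives $\|L(I_jw)\|^2\le L(I_j)\,L(I_j\|w\|^2)$ at each time, and $L(I_j)=\theta_j+o(1)$ uniformly by (20). Also $SL(I_jw)=L(I_jF)=\theta_jLF+o(E)$. Therefore

$$\sum_j\theta_j\|V_j\|_*^2\le\|w\|_*^2+o(E^2),\qquad \|SV_2-SV_1\|_*+\|SLz\|_*=o(E).\tag{21}$$

*Step 4: the term with $\nu$.* The Fourier coefficients of $(z,\sigma,I_jv/\theta_j)$ satisfy (12). So (13) gives

$$|\langle\sigma F\rangle-\langle L\sigma\,LF\rangle|\le\sum_\tau\frac{\tau^2}{\tau^2+\Lambda^2}\,|\hat\sigma(\tau)|\,|\hat F(\tau)|\le C\Lambda^{-2}E^2,$$

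with $C$ independent of $\Lambda$. The Fourier coefficients of $(Lz,L\sigma,V_j)$ satisfy (12) as well. Summing (14) and using (21), we get

$$\nu\langle\sigma F\rangle\le\beta\Big(\tfrac12\|Lz\|_*^2+\tfrac\gamma2\|w\|_*^2\Big)+C\Lambda^{-2}E^2+o(E^2).$$

Add (18), and use (15) and (19). Then (9) gives

$$\langle\ell\rangle-\bar J\ge\big(1-\beta-C\Lambda^{-2}-o(1)\big)E^2 .$$

Choose first $\Lambda$ large and then $\varepsilon$ small. □

**Remark 1.** If $\nu=0$, then by (9) every periodic process confined to the threshold costs $\bar J+\langle Q\rangle$, whatever the size of $\mu$. No variation that preserves sliding can therefore detect the bound $-\mu_-\le\mu\le\mu_+$.

## 5. Small control weights

In this section $\delta_*=Sy_{dis}$ denotes the heat content of the target.

### 5.1. Arbitrary geometry

**Theorem 3.** *Let $y_{dis}=A^{-1}(f_1+f_2)$ with $f_j\in L^2(\Omega_j)$ and $Sf_j>0$. There is $\eta>0$ with the following property. If $0<|\delta-\delta_*|<\eta$ and $\gamma$ is sufficiently small, depending on $\delta$, then a regular periodic process satisfies $\langle\ell\rangle<J_{st}$, and (1) has no steady turnpike.*

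*Proof.* The functionals $m_j(y)=(y,A\zeta_j)$ are continuous on $L^2(\Omega)$, and $m_j(y_{dis})=Sf_j$. Choose a closed ball $B$ of radius $r$ about $y_{dis}$ on which both are bounded away from zero.

Every steady state satisfies $m_j(\bar y)=\theta_jS\bar u_j$. Hence the steady states in $B$ are exactly those given by

$$\bar y=A^{-1}\bar f\in B,\quad \bar f\in L^2(\omega),\quad S\bar y=\delta,$$

with $q=m_1(\bar y)+m_2(\bar y)$, $\theta_j=m_j(\bar y)/q$ and $\bar u_j=\chi_{\Omega_j}\bar f/\theta_j$. They are sliding, with $q$ and $\theta_j$ bounded away from zero.

Let $\eta=r/(2\|b_1\|)$. The competitor $y_{dis}+(\delta-\delta_*)b_1$ shows that $J_{st}<r^2/2$ for small $\gamma$. Minimizing sequences thus eventually lie in $B$ and have bounded $\bar f$. Compactness of $A^{-1}$ and weak lower semicontinuity give a minimizer, which is critical.

Using this minimizer as a competitor for the weight $\gamma/2$, we find

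$$\tfrac\gamma4\sum_j\theta_j\|\bar u_j\|^2\le J_{st}(\gamma)-J_{st}(\gamma/2).$$

The right-hand side tends to zero with $\gamma$, because $J_{st}$ is monotone and nonnegative. Hence $\gamma\|\bar u_j\|^2\to0$. By (10) and (7), $\mu_\pm\to0$ and $\nu\to0$. Testing the adjoint equation with $\bar y-y_{dis}$ gives

$$\|\bar y-y_{dis}\|^2+\mu(\delta-\delta_*)=-\sum_j(\gamma\bar u_j+\nu\sigma_j,\ \theta_j\bar u_j-f_j)\longrightarrow0,$$

where we used that $\theta_jS\bar u_j=m_j(\bar y)$ is bounded. Since $\|\bar y-y_{dis}\|^2\ge(\delta-\delta_*)^2/|\Omega|$, the multiplier $\mu$ stays away from zero. Theorem 1 and Corollary 1 apply. □

### 5.2. The global transition for symmetric actuators

**Assumption 2.** A reflection maps $\Omega$ onto itself and $\Omega_1$ onto $\Omega_2$. Moreover, $y_{dis}=\frac{u_*}2A^{-1}\chi_\omega$ for a constant $u_*>0$.

This target results from running each actuator at level $u_*$ for half of the time. Let $a=a_1=a_2$, and let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the closure of $A^{-1}L^2(\omega)$. Set

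$$\kappa=\|\Pi1\|^2,\qquad \rho=\operatorname{dist}\big(y_{dis},A^{-1}L^2(\Omega_1)\big).$$

We have $\kappa>0$ since $SA^{-1}\chi_\omega>0$. We have $\rho>0$ since all functions in the closure of $A^{-1}L^2(\Omega_1)$ are harmonic in $\Omega_2$.

Step 2 of the proof of Theorem 2 used the cubic function $X^3$, which is useful only near the steady state. The next lemma provides a global substitute of quadratic growth, with no loss in the constant. Define

$$G'(W)=W^2-\big((|W|-2)^+\big)^2,\quad G(0)=0,\qquad m(W)=\begin{cases}W^3/27,&|W|\le3,\\ W-2\operatorname{sgn}W,&|W|\ge3,\end{cases}$$

$$\Phi(W,x)=G(W)+(2W-m(W))\,x^++\tfrac14(x^+)^2 .$$

We set $\Phi_x=0$ at $x=0$.

**Lemma 5.** *We have $|\Phi_W|\le4|W|+2|x|$. For all $W,x,b\in\mathbb R$ and $s\in\{-1,1\}$ with $sx\ge0$,*

$$2x\le\big(W+\tfrac12|x|\big)^2+\tfrac12b^2+s\,\Phi_W+b\,\Phi_x.\tag{22}$$

*The function $-\Phi(W,-x)$ satisfies the same inequality with $-2x$ on the left.*

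*Proof.* The function $G'$ is 4-Lipschitz and satisfies $0\le G'(W)\le W^2$, while $0\le m'\le1$. This gives the bound on $\Phi_W$ and the case $x=0$. For $x<0$, inequality (22) follows from

$$G'(W)\le G'\big(W+\tfrac12|x|\big)+2|x|\le\big(W+\tfrac12|x|\big)^2+2|x| .$$

For $x>0$, the minimum over $b$ of the right side minus the left side is

$$H(W)+\big(\tfrac12m(W)-m'(W)\big)x+\tfrac18x^2,\qquad H=2Wm-\tfrac12m^2-\big((|W|-2)^+\big)^2 .$$

The functions $H$ and $m'$ are even and $m$ is odd. It therefore suffices to show $H(w)\ge2\big(\frac12m(w)+m'(w)\big)^2$ for $w>0$. For $w\ge3$ the difference of the two sides is $2w-6\ge0$. For $w\le3$, division by $w^4$ turns the claim into

$$\frac2{81}\Big(1+\frac w6\Big)^2+\frac{w^2}{1458}+\frac{((w-2)^+)^2}{w^4}\le\frac2{27}.$$

Each term on the left is nondecreasing on $(0,3]$. At $w=3$ their sum is $\frac1{18}+\frac1{162}+\frac1{81}=\frac2{27}$.

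The last assertion is (22) at $(W,-x,b,-s)$. □

**Theorem 4.** *Let Assumption 2 hold and let $0<\varepsilon<1$. There is $\gamma_0>0$ such that the following holds for $0<\gamma<\gamma_0$.*

*i) Suppose that*

$$|\delta-\delta_*|\le(1-\varepsilon)\,\kappa u_*\sqrt\gamma .$$

*Then $J_{st}$ is attained by a sliding state $\bar y$, and $V_T/T\to J_{st}$. Every process satisfies*

$$\int_0^T\ell\,dt\ge TJ_{st}+\frac\varepsilon{16}\int_0^T\|y-\bar y\|^2dt-C,\tag{23}$$

*with $C$ independent of $T$ and of the process. In particular, (1) has a steady turnpike.*

*ii) Suppose that*

$$(1+\varepsilon)\,\kappa u_*\sqrt\gamma\le|\delta-\delta_*|\le(1-\varepsilon)\sqrt\kappa\,\rho .$$

*Then a regular periodic process with two switches per period satisfies $\langle\ell\rangle<J_{st}$, and (1) has no steady turnpike.*

*Proof. Step 1: the best steady state.* For a sliding state put $f_j=\theta_j\bar u_j$. Then

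$$\sum_j\theta_j\|\bar u_j\|^2\ge(\|f_1\|+\|f_2\|)^2 .$$

The resulting lower bound for $\bar J$ is convex in $f=f_1+f_2$ and invariant under the reflection. Symmetrizing $f$ thus does not increase it. For even $f$ the bound is attained with $\theta_1=\theta_2=\frac12$.

Let $K=\frac12A^{-1}:L^2(\omega)\to L^2(\Omega)$ and $U=u_*\chi_\omega$, so that $y_{dis}=KU$. A best sliding state is then given by $\bar u_j=\chi_{\Omega_j}\bar u$, where $\bar u$ is the unique, hence even, minimizer of

$$\tfrac12\|K(\bar u-U)\|^2+\tfrac\gamma4\|\bar u\|^2\qquad\text{subject to }SK\bar u=\delta .$$

This state is critical with $\nu=0$, and $\mu_\pm=\|\bar u\|\sqrt{\gamma/(2a)}$.

Fix $w\in L^2(\omega)$ with $SKw=1$ and $\|Kw\|^2\le(1+\varepsilon)/\kappa$. For small $\gamma$, the competitor $U+(\delta-\delta_*)w$ gives in both cases

$$\bar J\le\tfrac12(1-\varepsilon)^2(1+\varepsilon)\rho^2+O(\gamma)<\tfrac12\rho^2 .$$

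Steady states that use one actuator cost at least $\frac12\rho^2$. Hence $\bar J=J_{st}$.

*Step 2: the multiplier.* Put $R=(K^*K+\frac\gamma2)^{-1}$. The Lagrange condition reads

$$\bar u-U=-\tfrac\gamma2RU-\mu RK^*1 .$$

The operator $K$ is compact and injective. Its singular value decomposition shows that $\gamma R$, $\sqrt\gamma\,KR$ and $\sqrt\gamma\,RK^*$ tend strongly to zero as $\gamma\to0$, and that $KRK^*\to\Pi$ strongly. Therefore, uniformly in $\delta$,

$$\delta-\delta_*=-\mu\,(\kappa+o(1))+o(\sqrt\gamma),\qquad \|\bar u-U\|\le o(1)\big(1+|\mu|/\sqrt\gamma\big).\tag{24}$$

In particular, $\mu_\pm=u_*\sqrt\gamma+o(\sqrt\gamma+|\mu|)$.

In case ii), we get $|\mu|\ge(1+\frac\varepsilon2)u_*\sqrt\gamma$, and so $|\mu|>\mu_\pm$ for small $\gamma$. Theorem 1 and Corollary 1 prove ii).

In case i), (24) gives $q=\frac12S\bar u\to au_*$ and, for small $\gamma$,

$$|\mu|\le\big(1-\tfrac\varepsilon2\big)\,q\sqrt\gamma/a.\tag{25}$$

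*Step 3: a dissipation inequality in case i).* Choose the cutoffs so that $\psi=\zeta_2-\zeta_1$ satisfies $\|\psi\|^2\le2a(1+\frac\varepsilon4)$. For an arbitrary process put

$$s=2\sigma,\qquad X=(z,\psi),\qquad \lambda=\frac{q\sqrt\gamma}2,\qquad x=\frac\xi\lambda,\qquad W=\frac{X-|\xi|}{2\lambda}.$$

Then $s=\pm1$ and $sx\ge0$. By (8), $X'=s(q+Sv)-(z,A\psi)$, and by (2), $|\xi|'=s\xi'$. Hence

$$\sqrt\gamma\,W'=s+r/q,\qquad r=sF-(z,A\psi).$$

Apply Lemma 5 with $b=\sqrt\gamma\,x'$ and multiply by $\lambda^2/a$. Since $|\Phi_W|\le C\|z\|/\lambda$, we obtain

$$\pm\frac{q\sqrt\gamma}a\,\xi\le\frac{X^2}{4a}+\frac{\gamma\xi'^2}{2a}+C\sqrt\gamma\,\|z\|\,|r|\pm\frac{\lambda^2\sqrt\gamma}{a}\frac d{dt}\Phi(W,\pm x).$$

Because $\xi'=Sv-F$ and $(Sv)^2\le a\|v\|^2$, the first two terms on the right are at most $(1+\frac\varepsilon4)Q+C\gamma F^2$. We combine this with (25) and (9). The result is

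$$\ell-\bar J\ge\tfrac\varepsilon8\|z\|^2-C_1\sqrt\gamma\,\big(\|z\|^2+F^2\big)-\frac d{dt}\Psi(z),\tag{26}$$

where $C_1$ is independent of $\gamma$ and $\delta$, and $\Psi$ is bounded on bounded subsets of $L^2(\Omega)$.

*Step 4: integration.* At all times, $\ell-\bar J\ge\frac14\|z\|^2-C_0$ for a constant $C_0$. Thus $\ell-\bar J\ge\frac18\|z\|^2$ whenever $\|z\|^2\ge8C_0$.

Integrate (26) between the first and the last time in $[1,T]$ at which $\|z\|^2\le8C_0$, if such times exist. The boundary terms are bounded. On the rest of $[0,T]$ use the two pointwise bounds just stated. By (3), $\int_1^TF^2dt\le C\int_0^T\|z\|^2dt$, so the term with $C_1$ is absorbed for small $\gamma$. This proves (23).

Finally, the first claim of Theorem 1 and Lemma 3 give $\limsup V_T/T\le\bar J$. □

**Example 2.** Take the geometry of Example 1 and the target of Assumption 2 with $u_*=7.5$. This steady target differs from the time-dependent one used in [8]. The range of $\Pi$ consists of the functions that are affine on each of the three components of $\Omega\setminus\overline\omega$ and vanish at $0$ and $1$. Direct integration gives

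$$\delta_*=\frac{25}{216}\approx0.1157,\qquad \kappa=\frac{11}{12},\qquad \rho^2=\frac{3.75^2}{6^5}\Big(\frac{199}{30}-\frac{3\cdot91^2}{4096}\Big),\qquad \sqrt\kappa\,\rho\approx0.0307 .$$

The transition occurs at $|\delta-\delta_*|=(6.875+o(1))\sqrt\gamma$. The threshold $\delta=0.1$ falls under Theorem 4 ii) for all sufficiently small $\gamma$. For these data a cycle is cheaper than every steady state.

## 6. Conclusion

An implicit switching rule bounds the multiplier of an optimal sliding state. Under Assumption 1, the constants (10) decide local optimality among periodic processes, except at the two endpoints. Under Assumption 2, they also give the global transition to leading order as $\gamma\to0$. A change of the threshold of order $\sqrt\gamma$ then changes the type of optimal long-run operation.

We have not shown that the best nonsteady operation is itself periodic, and we have not quantified $\gamma_0$. The endpoint cases $\mu=\mu_+$ and $\mu=-\mu_-$ remain open. So does a version of the bound for time-dependent sliding arcs, which could be checked against the multipliers produced by algorithms such as those of [8] and [9].

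## References

[1] J. E. Bailey and F. J. M. Horn. Comparison between two sufficient conditions for improvement of an optimal steady-state process by periodic operation. *J. Optim. Theory Appl.*, 7:378–384, 1971.

[2] G. Barles, A. Briani, and E. Chasseigne. A Bellman approach for two-domains optimal control problems in $\mathbb R^N$. *ESAIM Control Optim. Calc. Var.*, 19:710–739, 2013.

[3] G. Barles, A. Briani, and E. Trélat. Value function for regional control problems via dynamic programming and Pontryagin maximum principle. *Math. Control Relat. Fields*, 8:509–533, 2018.

[4] I. Ben-Ari and R. G. Pinsky. Ergodic behavior of diffusions with random jumps from the boundary. *Stochastic Process. Appl.*, 119:864–881, 2009.

[5] S. Bittanti, G. Fronza, and G. Guardabassi. Periodic control: a frequency domain approach. *IEEE Trans. Automat. Control*, 18:33–38, 1973.

[6] C. Clason, A. Rund, K. Kunisch, and R. C. Barnard. A convex penalty for switching control of partial differential equations. *Systems Control Lett.*, 89:66–73, 2016.

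[7] E. G. Gilbert. Optimal periodic control: a general theory of necessary conditions. *SIAM J. Control Optim.*, 15:717–746, 1977.

[8] F. M. Hante and C. Kuchler. An algorithmic framework for optimal control of hybrid dynamical system with parabolic PDEs. Preprint, TRR 154, 2023.

[9] F. M. Hante and C. Kuchler. Indirect methods for optimal control of hybrid PDE-dynamical / switching systems using relaxation. Preprint, TRR 154, 2023.

[10] H. J. Kelley. A second variation test for singular extremals. *AIAA J.*, 2:1380–1382, 1964.

[11] O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and quasilinear equations of parabolic type*. American Mathematical Society, Providence, 1968.

[12] A. Porretta and E. Zuazua. Long time versus steady state optimal control. *SIAM J. Control Optim.*, 51:4242–4273, 2013.

[13] E. Trélat and C. Zhang. Integral and measure-turnpike properties for infinite-dimensional optimal control systems. *Math. Control Signals Systems*, 30, 2018.

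[14] E. Trélat, C. Zhang, and E. Zuazua. Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces. *SIAM J. Control Optim.*, 56:1222–1252, 2018.

[15] J. C. Willems. Dissipative dynamical systems. Part I: General theory. *Arch. Rational Mech. Anal.*, 45:321–351, 1972.
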